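\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{microtype,booktabs}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{question}[theorem]{Question}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathbb F}
\newcommand{\Gc}{\mathcal G_c}
\newcommand{\op}{\mathrm{op}}
\newcommand{\proj}[1]{|#1\rangle\langle#1|}
\title{Single-qubit measurements need nearly $m^5$ copies for tomography of mixed fermionic Gaussian states in the Jordan--Wigner encoding}
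\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that if a mixed fermionic Gaussian state on $m\ge4$ modes is stored in the Jordan--Wigner encoding and its qubits are measured individually, then tomography to trace distance $\epsilon\le1/8000$ takes $\Omega(m^5/(\epsilon^2\log^{13}m))$ copies in the worst case. The bound allows arbitrary adaptivity and holds for every fully separable measurement. Fixed Pauli measurements use $O(m^5/\epsilon^2)$ copies, so the exponent is exact. By comparison, unrestricted single-copy measurements are known to need $\Theta(m^3/\epsilon^2)$. For covariance matrices of operator norm at most $1-c$ and $\epsilon\le(1-c)/8000$, the single-qubit rate is $m^4\min\{m,1/c\}/\epsilon^2$ up to the same logarithmic factor. At fixed $0<c<1$ it is $\Theta(m^4/\epsilon^2)$, which answers a question of Rubin. The hard states spread each nearly empty mode over $O(\log m)$ qubits. We also show that these exponents depend on the encoding even without ancillas: there is an encoding on exactly $m$ qubits in which $O(m^{1.95})$ product Pauli bases measure all quadratic operators, and $O(m^{3.95}\min\{m,1/c\}/\epsilon^2)$ copies suffice.
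\end{abstract}

\section{Introduction and main result}\label{sec:intro}

A fermionic Gaussian state $\rho_\Gamma$ on $m$ modes is specified by its covariance matrix $\Gamma$, a real antisymmetric $2m\times2m$ matrix with $\|\Gamma\|_\op\le1$. The cost of learning it is known at two levels of measurement power. Collective measurements need $\Theta(m^2/\epsilon^2)$ copies, by work of Chen, Fanizza, Girardi, Lami, Mele, Walter and Witteveen \cite{CFG}. For measurements on one copy at a time, Rubin \cite[Thm.~1.1]{R1} proved the lower bound $\Omega(m^3/\epsilon^2)$. He matched it first on the classes $\Gc=\{\rho_\Gamma:\|\Gamma\|_\op\le1-c\}$, up to a factor $1/c$ \cite[Thm.~7.6]{R1}, and then on all Gaussian states \cite[Thm.~2.2]{R3}. Thus nearly pure modes do not raise the single-copy rate.

Those protocols apply entangling gates inside each copy. Question~10.4 of \cite{R1} concerns detectors that cannot do this. It asks whether single-qubit measurements in the Jordan--Wigner encoding need $\Theta(m^4/\epsilon^2)$ copies on $\Gc$ at fixed $c$. We know of no published lower bound for this model beyond the inherited $\Omega(m^3/\epsilon^2)$. We answer the question and show that, unlike in the single-copy model, nearly pure modes cost a further factor of about $m$.

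We write $T(\rho,\rho')=\frac12\|\rho-\rho'\|_1$, use $\|\cdot\|_F$ for the Frobenius norm, and take natural logarithms. The letter $C$ denotes absolute constants that may change from line to line. The class $\mathcal G_0$ contains all Gaussian states. Put $M_c=\min\{m,1/c\}$, with $M_0=m$. A POVM on $N$ copies is \emph{fully separable} if the effect of every event is a nonnegative combination of projectors onto product vectors of the $mN$ qubits. This covers all protocols built from single-qubit instruments, local ancillas and classical communication. The order of the qubits may be chosen adaptively, and qubits may be stored and measured again later. A protocol \emph{learns} $\Gc$ to accuracy $\epsilon$ if, on each $\rho\in\Gc$, its output $\hat\rho$ satisfies $T(\hat\rho,\rho)\le\epsilon$ with probability at least $2/3$. The output may be any density matrix.

\begin{theorem}\label{thm:main}
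Let $m\ge4$, $0\le c<1$ and $0<\epsilon\le(1-c)/8000$. In the Jordan--Wigner encoding, a fully separable POVM on $N$ copies that learns $\Gc$ to accuracy $\epsilon$ has
\begin{equation}\label{eq:main}
N\ \ge\ \frac{m^4}{C\epsilon^2}\,\max\Big\{1,\ \frac{M_c}{\log^{13}m}\Big\}.
\end{equation}
Conversely, nonadaptive single-qubit Pauli measurements learn $\Gc$ from $Cm^4M_c/\epsilon^2$ copies.
\end{theorem}

\begin{corollary}\label{cor:main}
In the Jordan--Wigner encoding and in the accuracy range above, the single-qubit copy complexity of all Gaussian states lies between $\Omega(m^5/(\epsilon^2\log^{13}m))$ and $O(m^5/\epsilon^2)$. On $\Gc$ with fixed $0<c<1$ it is $\Theta(m^4/\epsilon^2)$.
\end{corollary}

The second result limits how far Theorem~\ref{thm:main} can be extended.\begin{theorem}\label{thm:encoding}
For each $m$, the $2m$ Majorana operators can be represented by Pauli strings on $m$ qubits so that each occupation number acts on one qubit and $O(m^{1.95})$ product Pauli bases measure all quadratic Majorana monomials. In this encoding, nonadaptive single-qubit Pauli measurements learn $\Gc$ from $O(m^{3.95}M_c/\epsilon^2)$ copies, for all $0\le c<1$ and $0<\epsilon\le1$.
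\end{theorem}

\paragraph{Results and uses.}
Table~\ref{tab:rates} compares the models. On general Gaussian states in the Jordan--Wigner encoding, entangling gates within a copy save a factor of nearly $m^2$. This is more than the factor $m$ saved by entanglement between copies. Without such gates, estimating the entries of $\Gamma$ one after another is optimal up to logarithms.

\begin{table}[t]
\centering\small
\begin{tabular}{@{}lll@{}}
\toprule
Measurements & $\Gc$, fixed $0<c<1$ & All Gaussian states\\
\midrule
Collective \cite{CFG,R2} & $\Theta(m^2)$ & $\Theta(m^2)$\\
Single-copy \cite{R1,R3} & $\Theta(m^3)$ & $\Theta(m^3)$\\
Single-qubit, Jordan--Wigner (Theorem~\ref{thm:main}) & $\Theta(m^4)$ & $\Omega(m^5/\log^{13}m)$, $O(m^5)$\\
Single-qubit, encoding of Theorem~\ref{thm:encoding} & $O(m^{3.95})$ & $O(m^{4.95})$\\
\bottomrule
\end{tabular}
\caption{Numbers of copies in units of $1/\epsilon^2$, for $\epsilon$ below a threshold independent of $m$.}
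\label{tab:rates}
\end{table}

\paragraph{Mechanism and credit.}
The unknown parameters are the correlations between the two halves of the chain. If the state factorises between the halves, the score of a product effect with respect to these correlations is a matrix of rank one. At the maximally mixed state its norm is at most one, and the rate $m^4$ follows.

When the modes have occupation about $1/m$, the correlations must be found more accurately by a factor $\sqrt m$. The difficulty is that the score can now be large, because a product effect can be almost orthogonal to the state. We therefore spread each such mode over a block of $O(\log m)$ qubits. For all but very rare outcomes, an effect that gains information from a block must either lose track of the block's parity or have a positive nearest-neighbour correlation (Lemma~\ref{lem:block}). Losing the parity damps every Jordan--Wigner string that crosses the block. The correlations cannot be positive too often, because the effects sum to the identity.

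The outline of the proof follows \cite{R1}: a uniform Fisher budget, its additivity, a metric comparison, and an integration by parts of van Trees type \cite{GL}. The additivity argument for separable measurements is that of Gill and Massar \cite{GM}. The link between product states and Gaussian states appears in Brod's work on matchgates \cite{Brod}. The closest physical precedent is Tsang's bound \cite{Tsang} on local estimation of the coherence between two weakly occupied optical modes. The new ingredients in Theorem~\ref{thm:main} are the delocalised hard family and the bound on the total information about all its coherences. Theorem~\ref{thm:encoding} borrows from Alon, Moitra and Sudakov \cite{AMS} the idea of building large induced matchings from error-correcting codes. We add a way to orient the edges between matched pairs consistently.

\paragraph{What is claimed and what is not.}
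A factor $\log^{13}m$ remains between the bounds on $\mathcal G_0$. The constants are large, so the results concern scaling. The hard states have full rank, and nothing is asserted under a promise of purity. Theorem~\ref{thm:encoding} is an existence statement, and we do not claim that its exponent is optimal.

\section{Setting and the hard family}\label{sec:setting}

The Jordan--Wigner operators are $c_{2j-1}=Z_1\cdots Z_{j-1}X_j$ and $c_{2j}=Z_1\cdots Z_{j-1}Y_j$, with $a_j=(c_{2j-1}+ic_{2j})/2$. The covariance entries are $\Gamma_{aa'}=\Tr(\rho\,ic_ac_{a'})$ for $a\ne a'$. We write $\tau$ for the normalised trace and $P$ for the product of the $Z$ operators on a register.

We use two standard formulas \cite{Bravyi,FC}. The first is Wick's expansion, valid in every orthonormal Majorana frame:
\begin{equation}\label{eq:wick}
\rho_\Gamma=2^{-m}\sum_{\mathcal P}\ \prod_{\{a<a'\}\in\mathcal P}\Gamma_{aa'}\,ic_ac_{a'},
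\end{equation}
where $\mathcal P$ runs over all sets of disjoint pairs of indices. The second is
\begin{equation}\label{eq:overlap}
(\Tr\rho_\Gamma\rho_G)^2=4^{-m}\det(I-\Gamma G).
\end{equation}

A number-conserving Gaussian state of modes $A_l$ is described by the matrix $\gamma_{ll'}=\Tr(\rho A_{l'}^\dagger A_l)$. Its eigenmodes are occupied independently, with the eigenvalues of $\gamma$ as probabilities. The map $\gamma\mapsto\Gamma$ is affine. Its linear part multiplies operator norms by $2$ and Frobenius norms by $\sqrt8$.

\paragraph{The family.}
Fix a block length $b$ and put $n=\lfloor m/(2b)\rfloor$. Divide the first $2nb$ qubits into $2n$ consecutive blocks, and define
\[
A_l=b^{-1/2}\sum_{j\in\text{block }l}a_j=\tfrac12(d_{l1}+id_{l2}),\qquad 1\le l\le2n.
\]
The $d_{l\alpha}$ are the \emph{active} Majorana operators. Choose
\begin{equation}\label{eq:params}
1/n\le\nu\le1/2,\qquad 0<s\le1/4,\qquad \sigma=s\sqrt{\nu/n}\le\nu/4.
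\end{equation}
For $U\in\mathrm U(n)$, let $\rho_U$ be the number-conserving Gaussian state in which the modes $A_l$ have one-particle matrix
\[
\gamma_U=\begin{pmatrix}\nu I&\sigma U\\ \sigma U^\dagger&\nu I\end{pmatrix}
\]
and the orthogonal modes are maximally mixed and uncorrelated with them.

The same construction with $\sigma=0$ gives the \emph{background} $\rho_0$, which is a product over the blocks:
\begin{equation}\label{eq:background}
\rho_0=2^{-m}F^{\otimes2n}\otimes I,\qquad F=2\nu A^\dagger A+2(1-\nu)AA^\dagger .
\end{equation}
Here $A=b^{-1/2}\sum_{j\le b}a_j=(d_1+id_2)/2$ acts on $b$ qubits. Note that $F\ge AA^\dagger$, $F>0$ and $\tau(F)=1$.

The difference $\Delta=\Gamma_U-\Gamma_0$ is supported on the $4n$ active indices, and
\begin{equation}\label{eq:Delta}
\|\Delta\|_\op=2\sigma,\qquad \|\Delta\|_F=4s\sqrt\nu\le\sqrt\nu,\qquad \|\Gamma_U\|_\op=1-2(\nu-\sigma).
\end{equation}
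For a matrix $S$ on the active indices, $S^\times$ denotes the submatrix with rows in the first $n$ blocks and columns in the last $n$. The map $U\mapsto\Delta^\times$ is real-linear and multiplies Frobenius norms by $\sqrt8\,\sigma$.

\section{Product effects}\label{sec:product}

Let $\psi=\phi_1\otimes\cdots\otimes\phi_b$, with unit vectors $\phi_j=\alpha_j|0\rangle+\beta_j|1\rangle$. Brackets $\langle\cdot\rangle$ denote expectations in $\psi$. Put
\[
z_j=|\alpha_j|^2-|\beta_j|^2,\qquad r_j=2\alpha_j\bar\beta_j,\qquad w_j=1+z_j ,
\]
so that $z_j^2+|r_j|^2=1$. A two-dimensional calculation gives a unit vector $\phi_j^\perp\perp\phi_j$ with
\[
Z\phi_j=z_j\phi_j+\bar r_j\phi_j^\perp,\qquad 2|1\rangle\langle0|\,\phi_j=r_j\phi_j-w_j\phi_j^\perp .
\]
Let $\psi_0=\psi$ and $\psi_j=Z_1\cdots Z_j\psi$. Let $e_j$ be $\psi_{j-1}$ with its $j$th factor replaced by $\phi_j^\perp$. The vectors $\psi,e_1,\dots,e_b$ are orthonormal, and
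\begin{equation}\label{eq:recursion}
\psi_j=z_j\psi_{j-1}+\bar r_je_j,\qquad 2a_j^\dagger\psi=r_j\psi_{j-1}-w_je_j .
\end{equation}

\begin{lemma}[product vectors]\label{lem:gauss}
In some orthonormal Majorana frame, $\psi$ is annihilated by $b-1$ of the $b$ annihilation operators. Hence its even part $\frac12(\proj\psi+P\proj\psi P)$ is a Gaussian state.
\end{lemma}

\begin{proof}
Both $c_{2j-1}\psi$ and $c_{2j}\psi$ lie in the span of $\psi_{j-1}$ and $e_j$, hence in the span of $\psi,e_1,\dots,e_b$. So the linear combinations of Majorana operators that annihilate $\psi$ form a space of dimension at least $2b-(b+1)=b-1$. The anticommutator of two of them is a scalar that annihilates $\psi$, so it vanishes. Any $b-1$ of them that are orthonormal for $\{g,g'^\dagger\}$ therefore satisfy the canonical anticommutation relations. The even part of $\psi$ is their vacuum times a diagonal state of the remaining mode.
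\end{proof}

\begin{lemma}[the score]\label{lem:score}
Let $\psi$ be a product unit vector on $m$ qubits with covariance matrix $G$. For $\|\Gamma\|_\op<1$ and $a<a'$,
\[
\frac{\partial}{\partial\Gamma_{aa'}}\log\langle\psi|\rho_\Gamma|\psi\rangle=K_{aa'},\qquad K=G(I-\Gamma G)^{-1}.
\]
Let $S_U$ and $S_0$ be the restrictions of $K$ to the active indices, at $\Gamma_U$ and at $\Gamma_0$ respectively. Then $\|S_U\|_\op\le1/\nu$. If $4\sigma\|S_0\|_\op\le1$, then also
\begin{equation}\label{eq:perturb}
\|S_U-S_0\|_F\le2\sqrt\nu\,\|S_0\|_\op^2 .
\end{equation}
\end{lemma}

\begin{proof}
Since $\rho_\Gamma$ commutes with $P$, Lemma~\ref{lem:gauss} gives $\langle\psi|\rho_\Gamma|\psi\rangle=\Tr\rho_\Gamma\rho_G$. By \eqref{eq:overlap}, the differential of its logarithm is $-\frac12\Tr(K\,d\Gamma)$. As $K$ is antisymmetric, this is the stated formula. The norm bound follows from $\|G\|_\op\le1$ and $\|\Gamma_U\|_\op\le1-\nu$.

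The resolvent identity, restricted to the active indices, reads $S_U=S_0+S_U\Delta S_0$. Under the last hypothesis it gives $\|S_U\|_\op\le2\|S_0\|_\op$. Now \eqref{eq:perturb} follows from \eqref{eq:Delta}.
\end{proof}

For a product vector on one block, define
\begin{equation}\label{eq:blockdata}
f=\langle F\rangle,\qquad \pi=\frac{\langle FP\rangle}{f},\qquad R=\sum_{j=1}^b|r_j|^2,\qquad x=\frac{\min\{R,4f\}}{f^2}.
\end{equation}
Since $F$ is positive and commutes with $P$, we have $|\pi|\le1$. For a product vector on all $m$ qubits, a subscript $l$ indicates the value on block $l$.

\begin{lemma}[the score at the background]\label{lem:S0}
The $l$th diagonal $2\times2$ block of $S_0$ has operator norm at most $1/f_l$. For $l<l'$ the $(l,l')$ block is
\[
\xi'_l\,\xi_{l'}^T\prod_{l<j<l'}\pi_j ,
\]
where $\xi_l,\xi_l'\in\mathbb R^2$ have squared length at most $x_l$. In particular $S_0^\times$ has rank at most one, so $\|S_0^\times\|_F\le\|S_0\|_\op$.
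\end{lemma}

\begin{proof}
By \eqref{eq:wick}, the derivative of $\rho_\Gamma$ at $\Gamma_0$ in the entry $(l\alpha,l'\alpha')$ is
\[
2^{-m}\,id_{l\alpha}d_{l'\alpha'}\prod_{j\ne l,l'}F_j .
\]
For $l=l'$ this gives the first claim. For $l<l'$, the operator $id_{l\alpha}d_{l'\alpha'}$ acts as $id_\alpha P$ on block $l$, as $P$ on the blocks in between, and as $d_{\alpha'}$ on block $l'$. The formula follows with $\xi'=(\langle id_\alpha P\rangle/f)_\alpha$ and $\xi=(\langle d_\alpha\rangle/f)_\alpha$.

The squared lengths of these vectors are $4|\langle AP\rangle|^2/f^2$ and $4|\langle A\rangle|^2/f^2$. Both $|\langle AP\rangle|$ and $|\langle A\rangle|$ are at most $\|A^\dagger\psi\|\le\sqrt f$. Both are also at most $b^{-1/2}\sum_j|r_j|/2\le\sqrt R/2$.
\end{proof}

\section{The Fisher-information budget of a separable measurement}\label{sec:fisher}

Let $b$ be even, and put $\delta=(2000b)^{-2}$. Call a product vector on one block \emph{balanced} if
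\[
\sum_{i=1}^{b/2}w_{2i-1}w_{2i}\ge b/8 .
\]
The traceless operator $H=\sum_{j<b}(X_jX_{j+1}+Y_jY_{j+1})$ has expectation
\[
\kappa=\sum_{j<b}\re(\bar r_jr_{j+1}),\qquad |\kappa|\le R\le b .
\]

\begin{lemma}[block inequality]\label{lem:block}
Every balanced product vector satisfies
\begin{equation}\label{eq:block}
f\ge\delta,\qquad x\le\frac{32R}f,\qquad \frac Rf\le\frac{100\,\kappa}f+\frac{101\,b}\delta\,(1-\pi^2).
\end{equation}
\end{lemma}

\begin{proof}
\emph{An exact expansion.} For $\Lambda\in\mathbb C$ set
\[
\Lambda_b=\Lambda,\qquad \Lambda_{j-1}=z_j\Lambda_j+r_j,\qquad \eta_j=\bar r_j\Lambda_j-w_j .
\]
Applying \eqref{eq:recursion} from $j=b$ downwards gives
\begin{equation}\label{eq:expansion}
2\sqrt b\,A^\dagger\psi+\Lambda P\psi=\Lambda_0\psi+\sum_j\eta_je_j .
\end{equation}
The relation $|r_j|^2=1-z_j^2$ gives two further identities:
\begin{align}
|\Lambda_{j-1}|^2&=|\Lambda_j|^2+1-|1+\eta_j|^2,\label{eq:id1}\\
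|\Lambda_j|^2\,\bar r_jr_{j+1}&=(w_j+\eta_j)(w_{j+1}+z_{j+1}\bar\eta_{j+1}).\label{eq:id2}
\end{align}

\emph{Claim: if $\sum_j|\eta_j|^2\le4b\delta$, then $\Lambda\ne0$ and $\kappa\ge R/100$.}
By Cauchy--Schwarz, $\sum_j|\eta_j|\le10^{-3}$. By \eqref{eq:id1}, the numbers $|\Lambda_j|^2$ then differ from each other by at most $0.003$. Balance provides an index with $w_j\ge1/2$, and at that index $|\Lambda_j|\ge|w_j+\eta_j|\ge0.499$. Hence $\mu=\min_j|\Lambda_j|^2$ is at least $0.24$, and $|\Lambda_j|^2\le2\mu$ for all $j$. In particular $\Lambda\ne0$.

Using \eqref{eq:id2}, balance and $0\le w_j\le2$, we obtain
\[
\kappa\ge\frac1{2\mu}\sum_{j<b}w_jw_{j+1}-\frac6\mu\sum_j|\eta_j|\ge\frac{b/16-0.006}\mu\ge\frac b{20\mu}.
\]
On the other hand, $R=\sum_j|w_j+\eta_j|^2/|\Lambda_j|^2\le5b/\mu$. This proves the claim.

\emph{First inequality.} For $\Lambda=0$, \eqref{eq:expansion} gives $\sum_j|\eta_j|^2\le4b\|A^\dagger\psi\|^2\le4bf$. The claim therefore forces $f>\delta$.

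\emph{Second inequality.} If $R\ge1/8$, then $x\le4/f\le32R/f$. Suppose that $R<1/8$. Since $ww'\le w+w'$ on $[0,2]^2$, balance gives $\sum_jw_j\ge b/8$. Also $\langle a_ja_j^\dagger\rangle=w_j/2$, and $|\langle a_ia_j^\dagger\rangle|\le|r_ir_j|/4$ for $i\ne j$. Thus
\[
f\ge\langle AA^\dagger\rangle\ge1/16-R/4\ge1/32,
\]
and $x\le R/f^2\le32R/f$.

\emph{Third inequality.} It is trivial if $R=0$, so assume $R>0$. Then $|\langle P\rangle|=\prod_j|z_j|<1$, and both parity components $\psi_\pm=(\psi\pm P\psi)/2$ are nonzero. Let $v$ be the component of $A^\dagger\psi$ orthogonal to their span $\mathcal V$.

Suppose first that $\|v\|^2\le\delta$. Choose $\Lambda$ so that the left side of \eqref{eq:expansion} equals $2\sqrt b\,v$ plus a multiple of $\psi$. Then $\sum_j|\eta_j|^2=4b\|v\|^2$, and the claim gives $R\le100\kappa$, which suffices.

Now suppose that $\|v\|^2>\delta$. The space $\mathcal V$ is the common vacuum of the $b-1$ modes $g_i$ of Lemma~\ref{lem:gauss}. Expand $A^\dagger$ in that frame. Only the terms $\sum_it_ig_i^\dagger$ lead out of $\mathcal V$, and they multiply the norm of every vector of $\mathcal V$ by the same factor $\|t\|=\|v\|$. Therefore
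\[
f_\pm:=\langle\psi_\pm|F|\psi_\pm\rangle\ge\|A^\dagger\psi_\pm\|^2\ge\delta\|\psi_\pm\|^2 .
\]
The number $f=f_++f_-$ is an average of the two ratios $f_\pm/\|\psi_\pm\|^2$, so the larger ratio is at least $f$. Hence
\[
1-\pi^2=\frac{4f_+f_-}{f^2}\ge\frac\delta f\cdot4\|\psi_+\|^2\|\psi_-\|^2=\frac\delta f\Big(1-\prod_jz_j^2\Big)\ge\frac{\delta R}{fb}.
\]
Combining this with $R\le100\kappa+101R$ completes the proof.
\end{proof}

To use the completeness of a POVM, we bound the nonlinear quantities in \eqref{eq:block} by the expectation of a single operator. Let $\Pi$ project onto the computational basis strings in which fewer than $b/16$ of the pairs $(2i-1,2i)$ read $00$. Define
\[
\theta=\frac\delta{200b},\qquad \lambda=\frac\theta{6400},\qquad W=F+\theta H+2\Pi .
\]

\begin{lemma}[a linear majorant]\label{lem:W}
We have $\tau(\Pi)\le e^{-b/64}$ and $\tau(W)\le1+2e^{-b/64}$. An unbalanced product vector has $\langle\Pi\rangle\ge1/2$ and $\langle W\rangle\ge0$. A balanced product vector has
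\[
\langle W\rangle\ge f\exp\big(\lambda x-(1-\pi^2)\big).
\]
\end{lemma}

\begin{proof}
For a uniformly random string, the number of pairs $00$ is $\mathrm{Bin}(b/2,1/4)$. Hoeffding's inequality gives the trace bounds.

In an unbalanced vector, the expected number of pairs $00$ is below $b/32$. Markov's inequality gives $\langle\Pi\rangle\ge1/2$, and so $\langle W\rangle\ge1-\theta b\ge0$.

In a balanced vector, put $u=\theta\kappa/f$. Then $\langle W\rangle\ge f(1+u)$ and $|u|\le\theta R/f\le1/200$. By Lemma~\ref{lem:block},
\[
\log(1+u)\ge u-u^2\ge\frac{\theta R}{100f}-\frac{101}{20000}(1-\pi^2)-\frac{\theta R}{200f}\ge\lambda x-(1-\pi^2).\qedhere
\]
\end{proof}

Consider finite POVMs $\{\omega_y\proj{\psi_y}\}$ on one copy, with weights $\omega_y>0$ and product unit vectors $\psi_y$. Define
\[
\mathcal I=\sup\ \sum_y\omega_y\langle\psi_y|\rho_U|\psi_y\rangle\,\|S_U^\times(\psi_y)\|_F^2,
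\]
where the supremum is over these POVMs and over $U$. The sum is the trace of the Fisher information about the active covariance entries that join the two halves.

\begin{proposition}[uniform Fisher bound]\label{prop:fisher}
Assume \eqref{eq:params}.
\begin{enumerate}
\item[(a)] If $b=1$ and $\nu=1/2$, then $\mathcal I\le9$.
\item[(b)] If $m$ exceeds an absolute constant, $b=2\lceil640\log m\rceil$ and $\nu\le b^{-8}$, then $\mathcal I\le Cb^8$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Here $\Gamma_0=0$, so $\|S_0\|_\op\le\|G\|_\op\le1$. Lemmas~\ref{lem:score} and~\ref{lem:S0} give $\|S_U^\times\|_F\le3$ for every outcome.

(b) Fix a POVM. Call an outcome \emph{good} if all its blocks are balanced and every interval $L\subset\{1,\dots,2n\}$ satisfies
\begin{equation}\label{eq:good}
\lambda\sum_{l\in L}x_l\le\sum_{l\in L}(1-\pi_l^2)+20\log m .
\end{equation}

\emph{Bad outcomes are rare.} Under $\rho_0$, outcome $y$ has probability $2^{-m}\omega_y\prod_lf_l$. For any operators $O_l$ on the blocks, completeness of the POVM and the product form of $\psi_y$ give
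\begin{equation}\label{eq:complete}
2^{-m}\sum_y\omega_y\prod_l\langle O_l\rangle=\prod_l\tau(O_l).
\end{equation}
Our choice of $b$ ensures $e^{-b/64}\le m^{-20}$. Take $O_l=\Pi$ on one block and $O_l=F$ elsewhere. Since $f\le2$, Lemma~\ref{lem:W} shows that this block is unbalanced with probability at most $4m^{-20}$.

Next take $O_l=W$ for $l\in L$ and $O_l=F$ elsewhere. Every term of \eqref{eq:complete} is nonnegative, so Lemma~\ref{lem:W} gives
\[
\E_{\rho_0}\Big[\mathbf 1_{\text{all blocks balanced}}\ \exp\sum_{l\in L}\big(\lambda x_l-(1-\pi_l^2)\big)\Big]\le\tau(W)^{|L|}\le2 .
\]
By Markov's inequality and a union bound over blocks and intervals, the total effect $E$ of the bad outcomes satisfies $\Tr E\rho_0\le6m^{-18}$.

The states $\rho_0$ and $\rho_U$ are both diagonal in the eigenmodes of $\gamma_U$. Hence
\[
\Tr\rho_U^2\rho_0^{-1}=\Big(1+\frac{\sigma^2}{\nu(1-\nu)}\Big)^{2n}\le e^{4s^2}<2 .
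\]
By Cauchy--Schwarz, $\Tr E\rho_U\le(2\Tr E\rho_0)^{1/2}\le4m^{-9}$. Every outcome has $\|S_U^\times\|_F^2\le2n/\nu^2\le m^3$. The bad outcomes therefore contribute at most $1$ to $\mathcal I$.

\emph{Good outcomes have small score.} Put $t_l=\sum_{j\le l}(1-\pi_j^2)$, and place block $l$ in group $\lfloor t_l\rfloor$. Each group is an interval on which $\sum(1-\pi_l^2)\le2$. By \eqref{eq:good}, the sum of $x_l$ over a group is at most
\[
B=(2+20\log m)/\lambda\le Cb^4 .
\]
If $l<l'$ lie in groups $g\le g'$, then
\[
\prod_{l<j<l'}|\pi_j|\le e^{-(t_{l'-1}-t_l)/2}\le e^{1-(g'-g)/2}.
\]
Remove the diagonal $2\times2$ blocks from $S_0$. By Lemma~\ref{lem:S0}, the submatrix of the remainder with rows in group $g$ and columns in group $g'$ has Frobenius norm at most $Be^{1-|g-g'|/2}$. Summing over $g-g'$ and restoring the diagonal blocks gives
\[
\|S_0\|_\op\le12B+1/\delta\le Cb^4 .
\]
Since $\sigma\le b^{-4}n^{-1/2}$, the hypothesis of \eqref{eq:perturb} holds for large $m$. Therefore
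\[
\|S_U^\times\|_F\le\|S_0\|_\op+2\sqrt\nu\,\|S_0\|_\op^2\le Cb^4 .\qedhere
\]
\end{proof}

\section{Adaptive and separable protocols}\label{sec:adaptive}

Give the $n\times n$ matrices the real inner product $\langle V,U\rangle=\re\Tr V^\dagger U$. Let $h_1,\dots,h_{n^2}$ be an orthonormal basis of the Hermitian matrices. Let $\partial_\alpha$ denote differentiation at $t=0$ along $e^{ith_\alpha}U$. The tangent vectors $ih_\alpha U$ are orthonormal.

\begin{lemma}[the budget is additive]\label{lem:additive}
Let $q_U$ be the outcome law on $\rho_U^{\otimes N}$ of a finite POVM with effects $\omega_y\bigotimes_{t=1}^N\proj{\psi_{y,t}}$, where each $\psi_{y,t}$ is a product unit vector. Then
\[
J(U):=\sum_y\sum_\alpha\frac{(\partial_\alpha q_U(y))^2}{q_U(y)}\le8\sigma^2N\mathcal I .
\]
\end{lemma}

\begin{proof}
Write $p_{y,t}=\langle\psi_{y,t}|\rho_U|\psi_{y,t}\rangle$, so that $\partial_\alpha\log q_U(y)=\sum_t\partial_\alpha\log p_{y,t}$. Expand the square. By completeness, the term belonging to two different copies is
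\[
\sum_y\omega_y\,\partial_\alpha p_{y,t}\,\partial_\alpha p_{y,t'}\prod_{t''\ne t,t'}p_{y,t''}=(\Tr\partial_\alpha\rho_U)^2=0 .
\]
For a single copy, Lemma~\ref{lem:score} shows that $\partial_\alpha\log p_{y,t}$ is the inner product of $S_U^\times(\psi_{y,t})$ with $\partial_\alpha\Delta^\times$. The matrices $\partial_\alpha\Delta^\times$ are orthogonal and have squared norm $8\sigma^2$. Hence
\[
\sum_\alpha(\partial_\alpha\log p_{y,t})^2\le8\sigma^2\|S_U^\times(\psi_{y,t})\|_F^2 .
\]
At fixed $U$ and $t$, the operators $\omega_y\big(\prod_{t'\ne t}p_{y,t'}\big)\proj{\psi_{y,t}}$ form a POVM on one copy, whose law on $\rho_U$ is $q_U$. So each copy contributes at most $8\sigma^2\mathcal I$.
\end{proof}

\section{From trace distance to parameter distance}\label{sec:metric}

\begin{lemma}[separation]\label{lem:metric}
Assume \eqref{eq:params}. If $\langle V,U\rangle\le0.9\,n$, then $T(\rho_U,\rho_V)\ge s/500$.
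\end{lemma}

\begin{proof}
Let $\mathsf N$ count the particles in the $n$ modes given by the columns of $2^{-1/2}\binom UI$. In $\rho_V$, these modes have one-particle matrix $\nu I+\frac\sigma2(U^\dagger V+V^\dagger U)$. Write its eigenvalues as $p-y_j$, where $p=\nu+\sigma$. Then $y_j\ge0$ and
\[
0.1\,\sigma n\le\sum_jy_j=\sigma\big(n-\langle V,U\rangle\big)\le2\sigma n .
\]
Choose $t\in\mathbb R$ so that $\zeta=e^{it}-1$ has modulus $(10\sqrt{n\nu})^{-1}\le1/10$. Put $\varphi_V=\Tr\rho_Ve^{it\mathsf N}$ and $\zeta'=\zeta/(1+p\zeta)$. Then
\[
\varphi_U=(1+p\zeta)^n,\qquad \varphi_V=\varphi_U\prod_j(1-y_j\zeta').
\]
From $|1+p\zeta|^2=1-p(1-p)|\zeta|^2$ we get $|\varphi_U|\ge0.99$ and $|\zeta|\le|\zeta'|\le2|\zeta|$. Since $|\zeta|\sigma n=s/10$, the number $Y=|\zeta'|\sum_jy_j$ lies in $[s/100,\,1/10]$. Expanding the product,
\[
\Big|\prod_j(1-y_j\zeta')-1\Big|\ge Y-(e^Y-1-Y)\ge Y/2 .
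\]
Thus $2T(\rho_U,\rho_V)\ge|\varphi_U-\varphi_V|\ge0.99\,s/200$.
\end{proof}

\section{The van Trees step and proof of the lower bound}\label{sec:vantrees}

\begin{proposition}\label{prop:lower}
Assume \eqref{eq:params} with $s=2000\epsilon$. A fully separable POVM on $N$ copies that learns the family $\{\rho_U\}$ to accuracy $\epsilon$ has
\[
N\ge\frac{n^4}{128\,s^2\,\nu\,\mathcal I}.
\]
\end{proposition}

\begin{proof}
Fix a finite $\epsilon$-net of the family in trace distance. Replace the output by a nearest point $\rho_{\hat U}$ of the net. This gives a POVM with finitely many separable effects. Splitting each effect into product terms puts it in the form of Lemma~\ref{lem:additive}, with $\hat U$ a function of the outcome $y$.

When the protocol succeeds, $T(\rho_{\hat U},\rho_U)\le3\epsilon<s/500$. Lemma~\ref{lem:metric} then gives $\langle\hat U,U\rangle>0.9\,n$. In all cases $\langle\hat U,U\rangle\ge-n$. For Haar-random $U$, therefore,
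\[
\E\langle\hat U,U\rangle\ge\tfrac23\cdot0.9\,n-\tfrac13n\ge n/4 .
\]

The identity $\sum_\alpha h_\alpha^2=nI$ gives $\sum_\alpha\partial_\alpha^2U=-nU$. Integrating by parts against Haar measure,
\[
n\,\E\langle\hat U,U\rangle=\int dU\sum_y\sum_\alpha\partial_\alpha q_U(y)\,\langle\hat U(y),ih_\alpha U\rangle .
\]
Bessel's inequality gives $\sum_\alpha\langle\hat U,ih_\alpha U\rangle^2\le n$. By Cauchy--Schwarz, the right side is at most $(n\sup_UJ(U))^{1/2}$. Hence $n^3/16\le8\sigma^2N\mathcal I$, and substituting $\sigma^2=s^2\nu/n$ gives the claim.
\end{proof}

\begin{proof}[Proof of \eqref{eq:main}]
Put $s=2000\epsilon\le(1-c)/4$.

First take $b=1$ and $\nu=1/2$, so that $n=\lfloor m/2\rfloor\ge2$. By \eqref{eq:Delta}, $\|\Gamma_U\|_\op=2\sigma\le s$, so the family lies in $\Gc$. Propositions~\ref{prop:fisher}(a) and~\ref{prop:lower} give $N\ge m^4/(C\epsilon^2)$.

Now put $b=2\lceil640\log m\rceil$. If $m$ is below an absolute constant, or if $c>b^{-8}$, then $M_c/\log^{13}m\le C$ and the first bound suffices. In the remaining case take $\nu=\max\{c,1/n\}$, which is at most $b^{-8}$ for large $m$. The family lies in $\Gc$, since $\|\Gamma_U\|_\op\le1-\nu$. Propositions~\ref{prop:fisher}(b) and~\ref{prop:lower} give
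\[
N\ge\frac{n^4\min\{n,1/c\}}{Cb^8\epsilon^2}\ge\frac{m^4M_c}{Cb^{13}\epsilon^2}.\qedhere
\]
\end{proof}

\section{Tightness}\label{sec:tight}

We use two known continuity bounds for Gaussian states. The first, due to Bittel, Mele, Eisert and Leone \cite[Thm.~1]{BMEL}, holds for all covariance matrices:
\[
\|\rho_\Gamma-\rho_{\Gamma'}\|_1\le\tfrac12\|\Gamma-\Gamma'\|_1 .
\]
The second \cite[Prop.~7.1]{R1} holds when both states lie in $\Gc$ with $c>0$:
\[
\|\rho_\Gamma-\rho_{\Gamma'}\|_1\le[2c(2-c)]^{-1/2}\,\|\Gamma-\Gamma'\|_F .
\]
Since $\|\cdot\|_1\le\sqrt{2m}\,\|\cdot\|_F$ on $2m\times2m$ matrices, they imply, on $\Gc$,
\begin{equation}\label{eq:continuity}
\|\rho_\Gamma-\rho_{\Gamma'}\|_1^2\le\tfrac12M_c\,\|\Gamma-\Gamma'\|_F^2 .
\end{equation}
Say that a product Pauli basis \emph{measures} a Pauli string if the two agree on the support of the string.

\begin{lemma}[entrywise estimation]\label{lem:upper}
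Consider a Pauli encoding on $m$ qubits in which each $ic_ac_{a'}$ is measured by one of $\chi$ product Pauli bases. For $0<\epsilon\le1$, these bases learn $\Gc$ from $O(\chi m^2M_c/\epsilon^2)$ copies.
\end{lemma}

\begin{proof}
Use each basis $t=\lceil2m^2M_c/\epsilon^2\rceil$ times, and estimate each entry of $\Gamma$ by an empirical mean. The expected squared Frobenius error is at most $4m^2/t$. With probability at least $2/3$, the squared error is therefore at most $12m^2/t$. Projecting onto the convex set $\|\Gamma\|_\op\le1-c$ does not increase it. Now \eqref{eq:continuity} gives $(2T)^2\le3\epsilon^2$.
\end{proof}

Taking one basis for each of the $m(2m-1)$ entries completes the proof of Theorem~\ref{thm:main}. Corollary~\ref{cor:main} consists of the cases $c=0$ and $c$ fixed.

\section{A better encoding without ancillas}\label{sec:encoding}

\emph{Notation in this section is independent of Sections~\ref{sec:setting}--\ref{sec:vantrees}.}

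The Jordan--Wigner construction does not need its ordering of the modes to be transitive. Given any tournament on $m$ vertices, put
\begin{equation}\label{eq:tournament}
c_{2j-1}=X_j\prod_{i\to j}Z_i,\qquad c_{2j}=Y_j\prod_{i\to j}Z_i .
\end{equation}
Exactly one arc joins any two vertices, so these operators anticommute. As before, $ic_{2j-1}c_{2j}=-Z_j$. Call a set of disjoint pairs of vertices a \emph{twin matching} if, for any two of its pairs, the four arcs between them all point the same way.

\begin{lemma}\label{lem:twin}
If $t$ twin matchings cover all pairs of vertices, then $4t+1$ product Pauli bases measure all quadratic monomials of \eqref{eq:tournament}.
\end{lemma}

\begin{proof}
The basis $Z^{\otimes m}$ measures the monomials within one mode. The four monomials joining modes $j$ and $j'$ carry the four combinations of $X$ and $Y$ on qubits $j$ and $j'$. Elsewhere they carry $Z$ exactly at the vertices that point to one of $j,j'$ but not to the other. If $\{j,j'\}$ belongs to a twin matching, no other vertex of the matching is of this kind.

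Order each pair of the matching arbitrarily. Measure all first members in a common basis, $X$ or $Y$, and do the same for all second members. Measure the unmatched qubits in $Z$. The four choices measure all monomials of the matched pairs.
\end{proof}

\begin{proposition}\label{prop:tournament}
For every sufficiently large multiple $k$ of $60$, there is a tournament on $V=\F_2^k$ whose pairs are covered by at most $2^{1.95k}$ twin matchings.
\end{proposition}

\begin{proof}
Put $d=k/20$ and $Q=\lceil2^{0.135k}\rceil$, and write $|y|$ for Hamming weight. The binary entropy satisfies $1-H_2(1/4)>0.188$ and $1-H_2(1/3)<0.082$. In particular, the set
\[
D=\{y\in V:\ |y|\le k/4\ \text{ or }\ |y|\ge3k/4\}
\]
has density at most $2^{1-0.188k}$.

Fix a $d$-dimensional linear code $\mathcal C$ of length $k/3$ whose nonzero words have weights in $[k/12,k/4]$. Such a code exists, because a random generator matrix fails with probability at most $2^d\cdot2^{1-0.188k/3}<1$.

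\emph{The tournament.} For $1\le i\le Q$, choose independently a uniform $L_i\in\mathrm{GL}(V)$ and a uniform linear map $\ell_i:V\to\F_2^{d+2}$. The \emph{colour} of a nonzero $y\in V$ is the least $i$ with $L_iy\in D$, if there is one. If $x+x'$ has colour $i$ and $\ell_ix\ne\ell_ix'$, orient the pair $\{x,x'\}$ by the lexicographic order of $\ell_ix$ and $\ell_ix'$. Orient all other pairs arbitrarily.

\emph{Useful colours.} Fix a nonzero $u\in V$. If $|L_iu|=2k/3$, place $\mathcal C$ on the $k/3$ coordinates where $L_iu$ vanishes, and let $W$ be its preimage under $L_i$. Then $u\notin W$. For nonzero $w\in W$ we have $|L_iw|\le k/4$ and $|L_i(w+u)|\ge3k/4$, so both $L_iw$ and $L_i(w+u)$ lie in $D$. Call $i$ \emph{useful for $u$} if
\begin{enumerate}
\item[(i)] $|L_iu|=2k/3$ and $\ell_iu=0$;
\item[(ii)] for each nonzero $w\in W$, we have $\ell_iw\ne0$, and neither $w$ nor $w+u$ has a colour below $i$.
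\end{enumerate}

Condition on the maps with indices below $i$. Condition (i) has probability at least $2^{-0.082k-d-2}$ for large $k$. Condition further on (i) and on the value of $L_iu$. For each nonzero codeword, the corresponding vectors $w$ and $w+u$ are each uniform on $V\setminus\{0,u\}$, and $\ell_iw$ is uniform. So (ii) fails with probability at most
\[
\frac{2^d}{2^{d+2}}+2^{d+1}\,\frac{Q|D|}{2^k-2}=\frac14+O(2^{-0.003k})\le\frac12 .
\]
Each index is thus useful with conditional probability at least $2^{-0.132k-3}$. The probability that none is useful is at most $\exp(-2^{0.003k-3})$, which is below $2^{-k}$ for large $k$. We may therefore fix the maps so that every nonzero $u$ has a useful colour.

\emph{The matchings.} Let $i$ be useful for $u$, and let $x_0\in V$. The pairs $\{x,x+u\}$ with $x\in x_0+W$ are disjoint. Every arc between two of them has difference $w$ or $w+u$ for some nonzero $w\in W$, and hence has colour $i$. The map $\ell_i$ is constant on each pair and takes different values on different pairs. So these pairs form a twin matching. One such matching for each coset of $W+\{0,u\}$ covers all pairs with difference $u$. Summing over $u$ gives at most $2^{2k-d}$ matchings.
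\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:encoding}]
Take the least admissible $k$ with $2^k\ge m$, so that $2^k=O(m)$. Restrict the tournament of Proposition~\ref{prop:tournament} to any $m$ vertices. Twin matchings restrict to twin matchings. Apply Lemmas~\ref{lem:twin} and~\ref{lem:upper}.
\end{proof}

\begin{remark}
No ternary-tree encoding, such as that of \cite{JKMN}, can be covered by $o(m^2)$ product Pauli bases. In such an encoding, a quadratic monomial is a string along the path between two leaves. A Pauli letter at a node pairs up the at most four edges at that node. One basis therefore measures at most two of the paths through any given node, while a centroid of the tree lies on $\Omega(m^2)$ paths.
\end{remark}

\section{Open questions}\label{sec:open}

\begin{question}
Is the single-qubit rate on all Gaussian states exactly $\Theta(m^5/\epsilon^2)$ in the Jordan--Wigner encoding?
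\end{question}

Our argument needs blocks of logarithmic length to make unbalanced outcomes rare. Removing the logarithms may require nearly empty modes with overlapping supports.

\begin{question}
At fixed $0<c<1$, what is the best exponent of $m$ for single-qubit tomography of $\Gc$, among Pauli encodings on $m$ qubits?
\end{question}

By \cite[Thm.~1.1]{R1} and Theorem~\ref{thm:encoding}, it lies in $[3,\,3.95]$.

\section{Discussion}\label{sec:discussion}

In the conventions of \cite{R1}, the quadratic Gibbs states with $\beta E_{\max}\le B$ form the class $\Gc$ with $c=1-\tanh B$. At sufficiently small error, Theorem~\ref{thm:main} gives them the single-qubit rate $m^4\min\{m,e^{2B}\}/\epsilon^2$, up to logarithms. For unrestricted single-copy measurements, the fermionic rate does not depend on the temperature \cite{R2,R3}, so the factor $1/c$ in \cite[Thm.~7.6]{R1} can be removed by a better protocol. For single-qubit measurements in the Jordan--Wigner encoding, that factor is necessary up to logarithms until it saturates at $m$.

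\begin{thebibliography}{99}\small
\bibitem{AMS} N.~Alon, A.~Moitra and B.~Sudakov, Nearly complete graphs decomposable into large induced matchings and their applications, in \emph{Proc.\ STOC} (2012).
\bibitem{BMEL} L.~Bittel, A.~A.~Mele, J.~Eisert and L.~Leone, Optimal trace-distance bounds for free-fermionic states: testing and improved tomography, \emph{PRX Quantum} (2025); arXiv:2409.17953.
\bibitem{Bravyi} S.~Bravyi, Lagrangian representation for fermionic linear optics, \emph{Quantum Inf.\ Comput.} \textbf{5}, 216 (2005).
\bibitem{Brod} D.~J.~Brod, Efficient classical simulation of matchgate circuits with generalized inputs and measurements, \emph{Phys.\ Rev.\ A} \textbf{93}, 062332 (2016).
\bibitem{CFG} S.~Chen, M.~Fanizza, F.~Girardi, L.~Lami, F.~A.~Mele, M.~Walter and F.~Witteveen, Optimal tomography of bosonic and fermionic Gaussian states, arXiv:2607.11847 (2026).
\bibitem{FC} M.~Fagotti and P.~Calabrese, Entanglement entropy of two disjoint blocks in XY chains, \emph{J.\ Stat.\ Mech.} P04016 (2010).
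\bibitem{GL} R.~D.~Gill and B.~Y.~Levit, Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound, \emph{Bernoulli} \textbf{1}, 59 (1995).
\bibitem{GM} R.~D.~Gill and S.~Massar, State estimation for large ensembles, \emph{Phys.\ Rev.\ A} \textbf{61}, 042312 (2000).
\bibitem{JKMN} Z.~Jiang, A.~Kalev, W.~Mruczkiewicz and H.~Neven, Optimal fermion-to-qubit mapping via ternary trees with applications to reduced quantum states learning, \emph{Quantum} \textbf{4}, 276 (2020).
\bibitem{R1} R.~Rubin, Entangled measurements are necessary for optimal tomography of mixed fermionic Gaussian states and of bosonic Gaussian states near the vacuum, arXiv:2609.23189 (2026).
\bibitem{R2} R.~Rubin, Upper and lower bounds for few-copy Gaussian tomography, and the absence of a fermionic warm regime, arXiv:2611.07271 (2026).
\bibitem{R3} R.~Rubin, Sample complexity of learning fermionic and bosonic Gaussian states with single-copy and entangled measurements, arXiv:2611.13428, version 4 (2026).
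\bibitem{Tsang} M.~Tsang, Quantum nonlocality in weak-thermal-light interferometry, \emph{Phys.\ Rev.\ Lett.} \textbf{107}, 270402 (2011).
\end{thebibliography}

\end{document}
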